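# Sharp Suboptimality Guarantees for the Behavioral Input-Output Parametrization without a Margin Assumption on the Optimal Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Behavioral Input-Output Parametrization (BIOP) designs finite-horizon output-feedback controllers from impulse and free responses estimated with error $\epsilon$. Its suboptimality guarantee is linear in $\epsilon$, grows with the initial state, and requires the unknown optimal controller to be robust to the error. We remove these restrictions, keeping the unit weights and unit Gaussian noise of the original analysis and taking the estimate to be strictly causal. Let $G$ be the impulse response matrix and $x=\epsilon(2+\|G\|_2^2)^{1/2}$. For every $\epsilon$, horizon and initial state, convex programming yields an affine policy whose relative suboptimality is at most an absolute constant times $x^2(1+\log_+(1/x))^2$. For small $x$ and plant gains above an absolute constant, no causal policy has a better worst-case rate. For linear policies, compared with the best linear policy, we prove the bound $4000\,\epsilon^2(2+\|G\|_2^2+\|f\|_2^2)$, where $f$ is the free response. Certainty equivalence satisfies neither bound.

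## I. Introduction

A controller computed from noisy trajectories is designed for one plant and applied to another. Suboptimality guarantees measure the cost of this mismatch. They are most useful when their hypotheses do not involve the optimal controller, which the designer does not know.

Two design principles have been analyzed for Linear Quadratic Gaussian (LQG) control. *Certainty equivalence* treats the estimate as exact. Its loss is quadratic in the error below an instance-dependent threshold [2], and it is asymptotically optimal for a fixed parametric model [3]. Quadratic sensitivity to impulse response errors also appears in online control [4]. *Robust synthesis* accounts for the error explicitly. Linear rates for output feedback are proved in [5], [6], and a quadratic rate for state feedback is proved in [7] under a robust stabilizability condition.

Furieri, Guo, Martin and Ferrari-Trecate [1] brought robust output-feedback synthesis to the behavioral setting, where recorded trajectories provide estimates of the impulse response matrix $G$ and the free response $f$. Let $\Phi^\star_{uy}$ be the optimal closed-loop response from measurement noise to input. Their main result [1, Theorem 3] is

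$$
\frac{\hat J^2-J^{\star2}}{J^{\star2}}=\mathcal O\Big(\epsilon\|\Phi^\star_{uy}\|_2\big(\|G\|_2^2+\|f\|_2^2\big)\Big)\qquad\text{if }\ \epsilon\|\Phi^\star_{uy}\|_2<\tfrac15, \tag{1}
$$

provided that a hyperparameter is tuned to within a constant factor of $\|\Phi^\star_{uy}\|_2$. Safety constraints were added in [8], again with a linear rate.

However, LQG controllers have no guaranteed margins [9]. We will see that $\|\Phi^\star_{uy}\|_2$ is unbounded even over plants with $\|G\|_2\le5$. Hence, no fixed accuracy makes (1) applicable to all such plants, and improving the exponent of $\epsilon$ would not change this.

Our contribution is a set of guarantees in which the optimal closed-loop response does not appear.

1. For the linear policies of [1], we prove the bound $4000\,\epsilon^2(2+\|G\|_2^2+\|f\|_2^2)$ at every error level, with no tuning.
2. For affine policies, we also eliminate $f$, at the price of a squared logarithm. For small errors, the open-loop norms in both bounds can be replaced by the best achievable closed-loop gain.
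3. We show that both rates are optimal in the worst case for small errors. The squared logarithm is necessary even for nonlinear and randomized policies. Thus, relative to the best causal policy, a quadratic rate cannot hold uniformly over initial states, horizons and system orders.

The upper bounds use two classical tools. The first is minimum-entropy design [10], [11], together with the joint Frobenius and spectral norm estimate of Kaftal, Larson and Weiss [12] and Foias and Frazho [13]. The second is the Macaev–Gohberg–Krein bound on triangular truncation [14]. The lower bounds use two-point arguments in the style of Le Cam [15].

Section II states the problem and Section III presents the designs. Section IV bounds their suboptimality. Section V gives lower bounds and an example on which certainty equivalence fails, and Section VI concludes. Proofs are in the Appendix.

### A. Notation

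We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|M\|_{S_q}$ for the $\ell_q$ norm of the singular values of $M$. A matrix is *causal* if it is block lower-triangular, and *strictly causal* if its diagonal blocks also vanish. The vector of ones is $\mathbf 1$. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. We set

$$
\varphi(x)=x^2\big(1+\log_+(1/x)\big)^2,\qquad \log_+=\max(\log,0).
$$

This function is increasing, and $\varphi(cx)\le c^2\varphi(x)$ for $c\ge1$.

## II. Problem Statement

For $t=0,\dots,N-1$, consider

$$
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+v(t),\qquad u(t)=\mu(t)+w(t),
$$

with $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and a fixed initial state. Stacking signals over the horizon gives

$$
y=Gu+f+v,\qquad u=\mu+w,
$$

where $G$ is strictly causal and block-Toeplitz, and $f$ stacks the vectors $CA^tx(0)$. As in [1, Theorem 3], the noises $v,w$ are independent standard Gaussian vectors and the cost is

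$$
J^2=\mathbb E\big[\|y\|_2^2+\|u\|_2^2\big].
$$

A *causal policy* chooses the command $\mu(t)$ as a measurable function of $y(0),\dots,y(t)$ and an independent random seed. It is *affine* if $\mu=Ky+k$ with $K$ causal, and *linear* if in addition $k=0$. The optimal values over these two classes satisfy $J^\star_{\rm aff}\le J^\star_{\rm lin}$. We define

$$
\mathrm{gap}_{\rm lin}=\frac{J^2-J_{\rm lin}^{\star2}}{J_{\rm lin}^{\star2}},\qquad
\mathrm{gap}_{\rm aff}=\frac{J^2-J_{\rm aff}^{\star2}}{J_{\rm aff}^{\star2}}\ \ge\ \mathrm{gap}_{\rm lin}.
$$

The quantity bounded in (1) is $\mathrm{gap}_{\rm lin}$. We omit the subscript in statements that hold for both classes.

### A. Least-squares form of the IOP

The closed-loop responses of the Input-Output Parametrization (IOP) [16] are

$$
\Phi=\begin{bmatrix}\Phi_{yy}&\Phi_{yu}\\ \Phi_{uy}&\Phi_{uu}\end{bmatrix}
=\begin{bmatrix}I+GQ&(I+GQ)G\\ Q&I+QG\end{bmatrix},\qquad Q=K(I-GK)^{-1}.
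$$

With $h=\Phi_{uu}k$, the map $(K,k)\mapsto(Q,h)$ is a bijection on pairs of a causal matrix and a vector. We append the mean of $(y,u)$ to $\Phi$ as a last column and call the result $\Psi$. Then $\Psi$ maps $(v,w,1)$ to $(y,u)$, so $J=\|\Psi\|_F$, and

$$
\Psi=\begin{bmatrix}I&G&f\\0&I&0\end{bmatrix}+L\big(QR+[\,0\;\;0\;\;h\,]\big),\qquad
L=\begin{bmatrix}G\\ I\end{bmatrix},\quad R=[\,I\;\;G\;\;f\,]. \tag{2}
$$

Let $\mathcal T$ be the linear space swept by the second term of (2), with $h=0$ for the linear class. The optimal response $\Psi^\star$ is orthogonal to $\mathcal T$. Therefore

$$
J^2-J^{\star2}=\mathcal E^2,\qquad \mathcal E:=\|\Psi-\Psi^\star\|_F. \tag{3}
$$

Let $\Phi^\circ$ minimize $\|\Phi\|_F$ and put $J_0=\|\Phi^\circ\|_F$. Since $\Phi$ has unit diagonal, $\|\Phi\|_2\ge1$ and $J_0^2\ge N(m+p)$. The next statement is standard.

**Proposition 1.** *We have $J_{\rm aff}^{\star2}=J_0^2+f^{\mathsf T}(I+GG^{\mathsf T})^{-1}f$, and no causal policy has a smaller cost.*

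Our bounds involve the best achievable closed-loop gains

$$
\gamma_{\rm lin}=\min_{K,\ k=0}\|\Psi\|_2,\qquad \gamma_{\rm aff}=\min_K\|\Phi\|_2,
$$

and the open-loop quantities

$$
g_{\rm lin}^2=\|G\|_2^2+\|f\|_2^2,\qquad g_{\rm aff}=\|G\|_2,\qquad \Gamma=\sqrt{2+g^2}.
$$

We have $1\le\gamma\le\Gamma$. For the upper bound, take $K=0$ and bound the norm of $\Psi\Psi^{\mathsf T}$, or of $\Phi\Phi^{\mathsf T}$, by the sum of the norms of its two diagonal blocks. Neither $\gamma_{\rm aff}$ nor $\Gamma_{\rm aff}$ depends on the initial state.

## III. Robust BIOP at Every Error Level

The BIOP forms estimates $\widehat G,\widehat f$ from Hankel matrices of recorded trajectories [1, Section IV]. As in [1], only their accuracy matters here. If the following assumption holds with high probability, so do our upper bounds.

**Assumption 1.** *The estimate $\widehat G$ is strictly causal, and the errors $\Delta=G-\widehat G$ and $\delta=f-\widehat f$ satisfy $\|\Delta\|_2\le\epsilon$ and $\|\delta\|_2\le\epsilon$ for a known $\epsilon>0$.*

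A causal estimate can be made strictly causal by zeroing its diagonal blocks, which at most doubles $\epsilon$.

Hats denote quantities computed for $(\widehat G,\widehat f)$. In particular, $\widehat\gamma$ is the value of a semidefinite program built from the data. We write $\widehat\Phi_y$ for the first block column of $\widehat\Phi$, and $\widehat\Psi_u$ for the second block row of $\widehat\Psi$. The following lemma transfers excess costs from the model to the plant.

**Lemma 1.** *Let Assumption 1 hold. Fix either class and apply the same policy of that class to the plant and to the model. Then*

$$
\Psi-\widehat\Psi=\widehat\Phi_y\,(I-\Delta\widehat\Phi_{uy})^{-1}\big(\Delta\widehat\Psi_u+[\,0\;\;0\;\;\delta\,]\big). \tag{4}
$$

*With $D=\|\Psi-\widehat\Psi\|_F$ and $\tau=\epsilon\big(1+\sqrt2(1+\epsilon)\big)$,*

$$
\mathcal E\le\widehat{\mathcal E}+D+\tau\widehat J^\star,\qquad
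J^{\star2}\ge\max(\widehat J^\star-D,0)^2-\mathcal E^2. \tag{5}
$$

*Moreover, if $\epsilon\gamma<1$, then $\widehat\gamma\le\gamma(1+\epsilon)/(1-\epsilon\gamma)$.*

Identity (4) is a compact form of the formulas in [1, Proposition 3]. By (5), a good design must keep both $\widehat{\mathcal E}$ and $D$ small.

### A. Two convex programs

Both programs range over causal $\widehat Q$ and return $K=\widehat Q(I+\widehat G\widehat Q)^{-1}$.

The *linear design* sets $k=0$ and solves

$$
\min_{\widehat Q}\ -\log\det\big(I-4\epsilon^2\widehat\Psi\widehat\Psi^{\mathsf T}\big)\qquad\text{subject to}\quad 2\epsilon\|\widehat\Psi\|_2<1. \tag{6}
$$

This is a minimum-entropy problem [11], and a Schur complement shows that it is convex.

The *affine design* solves

$$
\min_{\widehat Q}\ \|\widehat\Phi\|_F^2+\epsilon^2\widehat J_0^{\,2}\,\|\widehat\Phi\|_2^2 \tag{7}
$$

and applies $\mu=\bar u+K(y-\bar y)$. Here $\bar u$ minimizes $\|\widehat Gu+\widehat f\|_2^2+\|u\|_2^2$, and $\bar y=\widehat G\bar u+\widehat f$.

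### B. Rescaling for large errors

Let $\vartheta_{\rm lin}=1/25$, and let $\vartheta_{\rm aff}$ be the absolute constant fixed in Appendix F. If $\epsilon\widehat\gamma\le\vartheta$, we use (6) or (7) as stated. Otherwise, we define $s>0$ by

$$
s^2=4\epsilon^2/\vartheta^2+\sqrt2\,\epsilon\,\widehat g/\vartheta, \tag{8}
$$

run the design on the data $(\widehat G/s,\widehat f/s,\epsilon/s)$, and feed the resulting policy with $y/s$.

The scaled data pass the threshold test, because

$$
(\epsilon/s)^2\big(2+\widehat g^{\,2}/s^2\big)\le\vartheta^2. \tag{9}
$$

Also $s>1$, since otherwise (9) would give $\epsilon\widehat\gamma\le\epsilon\widehat\Gamma\le\vartheta$. The whole procedure uses only $\widehat G$, $\widehat f$ and $\epsilon$.

## IV. Suboptimality Analysis

Even when the optimal controller is fragile, some nearly optimal controller is not. The next two lemmas quantify this. We derive them from classical results and use them as tools. The first is a finite-horizon entropy form of the estimate in [12], [13], and the second is an estimate of John–Nirenberg type.

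**Lemma 2.** *If $\theta>0$ and $\theta\gamma_{\rm lin}^2<1$, some linear policy satisfies $\theta\|\Psi\|_2^2<1$ and*

$$
-\theta^{-1}\log\det(I-\theta\Psi\Psi^{\mathsf T})\le\frac{J_{\rm lin}^{\star2}}{1-\theta\gamma_{\rm lin}^2}.
$$

**Lemma 3.** *For every $q\ge2$, some causal $K$ satisfies $\|\Phi\|_2\lesssim q\gamma_{\rm aff}$ and $\|\Phi-\Phi^\circ\|_F\lesssim qe^{-q/2}J_0$.*

We first treat the policy class and benchmark of [1].

**Theorem 1.** *Under Assumption 1, for every $\epsilon>0$ and every horizon, the linear design of Section III achieves on the true plant*

$$
\mathrm{gap}_{\rm lin}\le4000\,\epsilon^2\big(2+\|G\|_2^2+\|f\|_2^2\big).
$$

*If $\epsilon\gamma_{\rm lin}\le1/30$, it also achieves $\mathrm{gap}_{\rm lin}\le200\,(\epsilon\gamma_{\rm lin})^2$.*

The affine design competes with all causal policies, and its guarantee does not involve the initial state.

**Theorem 2.** *Under Assumption 1, for every $\epsilon>0$, every horizon and every initial state, the affine design of Section III achieves on the true plant*

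$$
\mathrm{gap}_{\rm lin}\le\mathrm{gap}_{\rm aff}\lesssim\varphi\Big(\epsilon\sqrt{2+\|G\|_2^2}\Big).
$$

*If $\epsilon\gamma_{\rm aff}\le\vartheta_{\rm aff}/2$, it also achieves $\mathrm{gap}_{\rm aff}\lesssim\varphi(\epsilon\gamma_{\rm aff})$.*

Compared with (1), Theorem 1 essentially replaces $\epsilon\|\Phi^\star_{uy}\|_2$ by $\epsilon^2$ and drops both the smallness and the tuning hypotheses. More precisely, the explicit bound $b$ in [1, Theorem 3] is at least $32\epsilon^2+16\epsilon(\|G\|_2+\|f\|_2)$. It follows that $\epsilon^2\Gamma_{\rm lin}^2\le b/16+b^2/256$. Up to an absolute factor, Theorem 1 is therefore at least as strong whenever $b\le1$. We have not optimized the constants.

**Remark 1 (Unstable plants).** For a fixed stabilizable and detectable system, the $\mathcal H_\infty$ norm of any internally stable closed loop bounds $\gamma_{\rm aff}$ for all $N$. The second bound of Theorem 2 is then uniform in the horizon, although $\|G\|_2$ may grow exponentially. Meeting Assumption 1 for such a plant remains a demanding identification task.

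## V. Lower Bounds and Examples

We now show that, for small errors, no design based on $(\widehat G,\widehat f,\epsilon)$ has better worst-case rates.

**Theorem 3.** *There are absolute constants $c,x_0,\Gamma_0>0$ such that the following holds whenever $\bar\Gamma\ge\Gamma_0$ and $0<\epsilon\bar\Gamma\le x_0$.*

1. *There are an estimate and two plants satisfying Assumption 1, with $m=p=3$, $N\lesssim(\epsilon\bar\Gamma)^{-2}$ and $\Gamma_{\rm aff}\le\bar\Gamma$, such that every causal policy has $\mathrm{gap}_{\rm aff}\ge c\,\varphi(\epsilon\bar\Gamma)$ on one of them.*
2. *There are an estimate and two plants satisfying Assumption 1, with $m=p=1$, $N=4$, $f=0$ and $\Gamma_{\rm lin}\le\bar\Gamma$, such that every linear policy has $\mathrm{gap}_{\rm lin}\ge c\,(\epsilon\bar\Gamma)^2$ on one of them.*

In this range, Theorems 2 and 3 determine the minimax value of $\mathrm{gap}_{\rm aff}$ over all horizons, initial states and plants with $\Gamma_{\rm aff}\le\bar\Gamma$. It is

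$$
\Theta\Big((\epsilon\bar\Gamma)^2\log^2\frac1{\epsilon\bar\Gamma}\Big).
$$

The logarithm is caused by the initial state. If $f=0$, then $J^\star_{\rm lin}=J^\star_{\rm aff}$ and Theorem 1 removes it. A large free response calls for a large feedforward input, and the model error can leak this input into the direction where the optimal feedback is most sensitive. The order of the hard plants grows as $\epsilon\to0$, so there is no conflict with quadratic rates for a fixed system [2].

The first construction is built around the following plant. For an integer $\ell\ge2$ and a gain $H\ge1$, let $N=5\ell$ and

$$
\begin{aligned}
y_1(t)&=u_1(t-2\ell)+v_1(t),\\
y_2(t)&=u_2(t-2\ell)+H\sum_{0<|j|<\ell}\frac{u_1(t-4\ell-j)}{j}+v_2(t),
\end{aligned}\tag{10}
$$

where inputs vanish at negative times. The classical bound $|\sum_{j=1}^n\sin(j\omega)/j|\le2$ shows that its impulse response matrix has norm at most $1+4H$. The same plant shows that robustification is needed.

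**Proposition 2.** *Fix $\epsilon\in(0,1]$. Let $\widehat G$ be the plant (10) with $H=1$, and let $f=\widehat f=0$. Then $\|\widehat G\|_2\le5$, while the optimal controller for $\widehat G$ has $\|\widehat\Phi^\star_{uy}\|_2\ge(\log\ell-1)/4$. Moreover, there is a plant with $\|G-\widehat G\|_2=\epsilon$ on which the gap of this controller grows exponentially as $\ell\to\infty$.*

On these plants, Theorem 1 gives a gap of $\mathcal O(\epsilon^2)$ for all $\ell$. The growth in Proposition 2 is established for horizons exponentially long in $1/\epsilon$, so it concerns uniformity rather than short-horizon performance.

## VI. Conclusions

With unit weights and noise covariances, near-optimal BIOP controllers can be computed without any assumption on the margin of the optimal controller. For small errors, the worst-case loss is quadratic for a plant at rest, and larger by exactly a squared logarithm when the initial state is arbitrary. Our upper bounds hold at every error level. We have not determined the optimal rate when $\epsilon\Gamma$ is large, nor treated safety constraints.

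## Appendix

### A. Proof of Proposition 1

In (2), the vector $h$ sets the mean input freely for any $Q$. Hence

$$
J_{\rm aff}^{\star2}=J_0^2+\min_u\big(\|Gu+f\|_2^2+\|u\|_2^2\big),
$$

which gives the formula.

Let $\eta=y-G\mu=Gw+v+f$, and let $\mathcal F_t$ be generated by the seed and $\eta(0),\dots,\eta(t)$. By strict causality and induction on $t$, the commands produced by causal policies are exactly the $\mathcal F_t$-adapted processes. The cost is a convex quadratic in $\mu$, so a square-integrable adapted command is optimal if and only if

$$
\mathbb E\big[(G^{\mathsf T}y+u)(t)\mid\mathcal F_t\big]=0\quad\text{for all }t. \tag{11}
$$

Affine policies have the form $\mu=Q\eta+h$. For the best one, the normal equations state that $(G^{\mathsf T}y+u)(t)$ is centered and uncorrelated with $\eta(0),\dots,\eta(t)$. Joint Gaussianity gives (11). ∎

### B. Proof of Lemma 1

The true loop is the estimated loop with the additional output disturbance $\Delta u+\delta$. Thus $\Psi=\widehat\Psi+\widehat\Phi_yZ$, where $Z=\Delta\Psi_u+[\,0\;0\;\delta\,]$. Substituting $\Psi_u=\widehat\Psi_u+\widehat\Phi_{uy}Z$ and solving for $Z$ yields (4). The inverse exists because $\Delta\widehat\Phi_{uy}$ is strictly causal.

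Next, write $X=\Psi-\Psi^\star=L(Q'R+[\,0\;0\;h'\,])\in\mathcal T$, and set $\widehat X=\widehat L(Q'\widehat R+[\,0\;0\;h'\,])\in\widehat{\mathcal T}$. Then

$$
X-\widehat X=\begin{bmatrix}\Delta\\0\end{bmatrix}\big(Q'R+[\,0\;0\;h'\,]\big)+\widehat LQ'\,[\,0\;\;\Delta\;\;\delta\,].
$$

The matrices $Q'R+[\,0\;0\;h'\,]$, $LQ'$ and $Q'$ are all submatrices of $X$. In particular, $\|\widehat LQ'\|_F\le(1+\epsilon)\|X\|_F$, and therefore $\|X-\widehat X\|_F\le\tau\|X\|_F$. Using $\Psi^\star\perp X$ and $\widehat\Psi^\star\perp\widehat X$, we obtain

$$
\begin{aligned}
\|X\|_F^2=\langle\Psi,X\rangle
&=\langle\Psi-\widehat\Psi,X\rangle+\langle\widehat\Psi-\widehat\Psi^\star,X\rangle+\langle\widehat\Psi^\star,X-\widehat X\rangle\\
&\le(D+\widehat{\mathcal E}+\tau\widehat J^\star)\|X\|_F.
\end{aligned}
$$

This is the first inequality in (5). The second follows from (3) and $\|\Psi\|_F\ge\widehat J^\star-D$.

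Finally, apply (4) with the plant and the model exchanged, to a linear policy attaining $\gamma_{\rm lin}$. This gives

$$
\widehat\gamma\le\gamma+\frac{\epsilon\gamma(\gamma+1)}{1-\epsilon\gamma}=\frac{\gamma(1+\epsilon)}{1-\epsilon\gamma}.
$$

The claim for $\gamma_{\rm aff}$ is the special case $f=\widehat f=0$. ∎

### C. Proof of Lemma 2

*Reduction to matrix completion.* Factor $L^{\mathsf T}L=S^{\mathsf T}S$ and $RR^{\mathsf T}=PP^{\mathsf T}$, with $S$ and $P$ invertible and lower-triangular. Then $U=LS^{-1}$ has orthonormal columns, $V=P^{-1}R$ has orthonormal rows, and $SQP$ ranges over all causal matrices. Completing $U$ and $V$ to orthogonal matrices gives

$$
M:=[\,U_\perp\;\;U\,]^{\mathsf T}\,\Psi\,[\,V^{\mathsf T}\;\;V_\perp^{\mathsf T}\,]=\text{constant}+\begin{bmatrix}0&0\\SQP&0\end{bmatrix}.
$$

In column $j$ of $M$, the top $r_j$ entries are fixed and the others are free, where $r_1\le r_2\le\cdots$. Let $\Pi$ set the free entries to zero, so that $J^\star_{\rm lin}=\|\Pi M\|_F$. It suffices to prove the following claim.

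*Claim. If $M$ is any matrix of this size with $\|M\|_2\le\beta$ and $\theta\beta^2<1$, there is $M'$ with $\Pi M'=\Pi M$, $\theta\|M'\|_2^2<1$ and*

$$
-\theta^{-1}\log\det(I-\theta M'M'^{\mathsf T})\le\frac{\|\Pi M\|_F^2}{1-\theta\beta^2}. \tag{12}
$$

*Proof of the claim.* By scaling, let $\theta=1$. We build the central completion, from the last column to the first. Suppose that the columns after $j$ form a matrix $F$ with $W=I-FF^{\mathsf T}\succ0$. Let $a$ be the fixed part of column $j$, and let $Y$ consist of the top $r_j$ rows of $F$.

All entries of $[\,a\;\;Y\,]$ are fixed, so this is a submatrix of $M$. The leading $r_j\times r_j$ block of $W$ therefore satisfies

$$
W_{11}=I-YY^{\mathsf T}\succeq(1-\beta^2)I+aa^{\mathsf T}.
$$

Choose column $j$ as $b=W\begin{bmatrix}W_{11}^{-1}a\\0\end{bmatrix}$. Its top part is $a$, and

$$
\sigma:=b^{\mathsf T}W^{-1}b=a^{\mathsf T}W_{11}^{-1}a\le\frac{\|a\|_2^2}{1-\beta^2+\|a\|_2^2}<1.
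$$

Thus $W-bb^{\mathsf T}\succ0$, and adding this column increases $-\log\det W$ by

$$
-\log(1-\sigma)\le\log\Big(1+\frac{\|a\|_2^2}{1-\beta^2}\Big)\le\frac{\|a\|_2^2}{1-\beta^2}.
$$

Summing over the columns proves (12). ∎

### D. Proof of Lemma 3

We use the following theorem [14]. *There is an absolute constant $c_0\ge1$ such that, for all $q\ge2$, zeroing the entries below the diagonal of a square matrix multiplies its $S_q$ norm by at most $c_0q$.*

The same bound holds for $\Pi$. Indeed, list the rows and columns together so that row $i$ precedes column $j$ exactly when $i\le r_j$, and pad with zeros to obtain a square matrix indexed by this list.

Work in the coordinates of Appendix C with $f=0$, and write $\gamma=\gamma_{\rm aff}$. Taking $\theta=1/(2\beta^2)$ in the claim and using $-\log(1-t)\ge t$ shows that

$$
\|M\|_2\le\beta\ \Longrightarrow\ \exists M':\quad \Pi M'=\Pi M,\quad\|M'\|_2\le\sqrt2\beta,\quad\|M'\|_F\le\sqrt2\|\Pi M\|_F. \tag{13}
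$$

Let $M^\circ$ represent $\Phi^\circ$, so that $\Pi M^\circ=M^\circ$. By (13), there is $M_1$ with $\Pi M_1=M^\circ$, $\|M_1\|_2\le\sqrt2\gamma$ and $\|M_1\|_F^2\le2J_0^2$. Hence

$$
\|M^\circ\|_{S_q}^q\le(c_0q)^q(\sqrt2\gamma)^{q-2}\,2J_0^2.
$$

Put $\lambda=\sqrt2\,e\,c_0q\gamma$. Obtain $M_b$ by clipping the singular values of $M^\circ$ at $\lambda$, and let $M_r=M^\circ-M_b$. Then

$$
\|M_r\|_F^2\le\lambda^{2-q}\|M^\circ\|_{S_q}^q\le2(c_0q)^2e^{2-q}J_0^2.
$$

We have $\Pi(M_1-M_b)=\Pi M_r$ and $\|M_1-M_b\|_2\le2\lambda$. A second use of (13) gives $M_2$ with

$$
\Pi M_2=\Pi M_r,\qquad\|M_2\|_2\le2\sqrt2\lambda,\qquad\|M_2\|_F\le\sqrt2\|M_r\|_F.
$$

The matrix $M=M_b+M_2$ satisfies $\Pi M=M^\circ$, so it represents a causal controller. Finally, $\|M\|_2\le4\lambda$ and $\|M-M^\circ\|_F=\|M_2-M_r\|_F\le3\|M_r\|_F$. ∎

### E. Proof of Theorem 1

*Case 1: $x:=\epsilon\widehat\gamma\le1/25$.* Apply Lemma 2 to the model with $\theta=4\epsilon^2$. It shows that (6) is feasible. The minimum is attained, since the feasible set is bounded and the objective diverges at its boundary. As $-\log(1-t)\ge t+t^2/2$, the minimizer satisfies

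$$
\|\widehat\Psi\|_F^2+2\epsilon^2\|\widehat\Psi\|_{S_4}^4\le\frac{\widehat J^{\star2}}{1-4x^2}.
$$

The constraint in (6) bounds the norm of the inverse in (4) by $2$. Hölder's inequality for Schatten norms and $1\le\|\widehat\Psi\|_2\le\|\widehat\Psi\|_{S_4}$ give

$$
D\le2\epsilon\big(\|\widehat\Psi\|_{S_4}^2+\|\widehat\Psi\|_2\big)\le4\epsilon\|\widehat\Psi\|_{S_4}^2.
$$

Combining these two bounds with (3),

$$
\widehat{\mathcal E}^2+D^2/8\le r^2\widehat J^{\star2},\qquad r=\frac{2x}{\sqrt{1-4x^2}}\le2.007\,x.
$$

Hence $D\le0.23\,\widehat J^\star$, and $\widehat{\mathcal E}+D\le3r\widehat J^\star$ by the Cauchy–Schwarz inequality. Since $\epsilon\le x$, we also have $\tau\le2.471\,x$. Now (5) yields $\mathcal E\le8.5\,x\widehat J^\star\le0.34\,\widehat J^\star$ and $J^{\star2}\ge(0.77^2-0.34^2)\widehat J^{\star2}$. Therefore

$$
\mathrm{gap}_{\rm lin}\le160\,(\epsilon\widehat\gamma)^2. \tag{14}
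$$

Because $\widehat\gamma\le\widehat\Gamma\le\Gamma+\sqrt2\epsilon\le2\Gamma$, the first bound of the theorem holds in this case.

If $\epsilon\gamma\le1/30$, Lemma 1 gives $\widehat\gamma\le31\gamma/29$. Then Case 1 applies, and (14) gives the second bound.

*Case 2: $\epsilon\widehat\gamma>\vartheta$.* We argue for both classes up to (15). Let $J_s$ be the cost of the policy $(sK,k)$ on the plant $(G/s,f/s)$, with unit noise covariances. Each block of its response equals the corresponding block of $\Psi$ multiplied by $1/s$, $1$ or $s$. Thus $J/s\le J_s\le sJ$ for every policy, and in particular $J_s^\star\le sJ^\star$.

Comparison with the zero policy also gives

$$
s^2J_s^{\star2}\le s^2N(m+p)+\|G\|_F^2+\|f\|_2^2\le(s^2+1+g^2)J^{\star2}.
$$

The last step uses $J^{\star2}\ge J_0^2\ge N(m+p)$. For the affine class, it also uses $\|f\|_2^2\le(1+g^2)(J^{\star2}-J_0^2)$, from Proposition 1.

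If the design has gap at most $\kappa$ on the scaled plant, then $J^2\le(1+\kappa)s^2J_s^{\star2}$, and so

$$
\mathrm{gap}\le(1+\kappa)\min\{s^4,\ s^2+1+g^2\}. \tag{15}
$$

For the linear class, (9) and (14) allow $\kappa=0.256$. From (8) and $\widehat g\le g+\sqrt2\epsilon$, we get $s^2\le2550\epsilon^2+25\sqrt2\,\epsilon g$.

- If $\epsilon\le1/50$, then $s^4\le\epsilon^2(51+25\sqrt2\,g)^2\le2551\,\epsilon^2\Gamma^2$.
- If $\epsilon>1/50$, then $1<50\epsilon$ and $2\sqrt2\,g\le\Gamma^2$ give $s^2+1+g^2\le3150\,\epsilon^2\Gamma^2$.

Since $1.256\cdot3150<4000$, the proof is complete. ∎

### F. Proof of Theorem 2

Suppose that $x:=\epsilon\widehat\gamma\le1/e$, and put $\rho=x\log(1/x)$. Lemma 3, applied to the model with $q=2\log(1/x)$, provides a controller with

$$
\epsilon\|\widehat\Phi\|_2\lesssim\rho,\qquad\|\widehat\Phi-\widehat\Phi^\circ\|_F\lesssim\rho\,\widehat J_0. \tag{16}
$$

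The objective of (7) equals $\widehat J_0^{\,2}+\|\widehat\Phi-\widehat\Phi^\circ\|_F^2+\epsilon^2\widehat J_0^{\,2}\|\widehat\Phi\|_2^2$, so its minimizer also satisfies (16). On the model, the mean trajectory of the policy is the optimal one, $(\bar y,\bar u)$. Hence

$$
\widehat{\mathcal E}=\|\widehat\Phi-\widehat\Phi^\circ\|_F\lesssim\rho\widehat J^\star.
$$

For $x$ below an absolute constant, we have $\epsilon\|\widehat\Phi\|_2\le1/2$ and $\|\widehat\Psi\|_F\le2\widehat J^\star$. Then (4) and $\widehat J^\star\ge1$ give

$$
D\le2\epsilon\|\widehat\Phi\|_2\big(\|\widehat\Psi\|_F+1\big)\lesssim\rho\widehat J^\star.
$$

Also $\tau\le3\epsilon\le3\rho$. By (5), $\mathcal E\lesssim\rho\widehat J^\star$, and $J^\star\ge\widehat J^\star/2$ for $x$ below an absolute constant. We can therefore fix an absolute $\vartheta_{\rm aff}\le1/e$ such that

$$
\epsilon\widehat\gamma\le\vartheta_{\rm aff}\ \Longrightarrow\ \mathrm{gap}_{\rm aff}\lesssim\varphi(\epsilon\widehat\gamma)\ \text{ and }\ \mathrm{gap}_{\rm aff}\le1. \tag{17}
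$$

In this case $\widehat\gamma\le2\Gamma$, which gives the first bound. If $\epsilon\gamma\le\vartheta_{\rm aff}/2$, Lemma 1 gives $\widehat\gamma\le2\gamma$, and (17) gives the second bound.

If instead $\epsilon\widehat\gamma>\vartheta_{\rm aff}$, then (9) and (17) show that (15) holds with $\kappa=1$. Here $s^2\lesssim\epsilon^2+\epsilon g$. Use the first term of the minimum when $\epsilon\le1$ and the second when $\epsilon>1$. This yields $\mathrm{gap}_{\rm aff}\lesssim\epsilon^2\Gamma^2\le\varphi(\epsilon\Gamma)$. ∎

### G. Proof of Theorem 3

Set $H=\bar\Gamma/7$ and $x=\epsilon H$. By the choice of $\Gamma_0$ and $x_0$, we may assume that $H\ge1$ is large and that $\epsilon\le x\le10^{-3}$.

**First statement.** Let $\ell=\lfloor x^{-2}\rfloor$ and $N=5\ell$. The estimate consists of (10) and a third channel

$$
y_3(t)=u_3(t-4\ell)+f_3(t)+v_3(t),
$$

where $f_3(t)=-2H$ for $t\ge4\ell$, and all other entries of $f$ vanish. The two plants are obtained by adding $\pm\epsilon u_3(t-2\ell)$ to $y_1(t)$.

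Both plants have controllable and observable realizations with this free response. Indeed, set the $N$-th Markov parameter, which lies beyond the horizon, to $I$, and take the last $N$ inputs as the state. The map from $x(0)$ to $f$ is then invertible.

Both plants satisfy $\|G\|_2\le6H$, so $\Gamma_{\rm aff}\le\bar\Gamma$. The zero policy gives

$$
J_{\rm aff}^{\star2}\le30\ell+15\ell(6H)^2+4H^2\ell\le600H^2\ell. \tag{18}
$$

Let $\Lambda\in\mathbb R^{\ell\times\ell}$ have entries $1/(i-j)$ for $i>j$ and zero otherwise, with indices starting at $0$. With $h_\ell=\sum_{j=1}^{\ell-1}1/j\ge\log\ell$, we have

$$
\|\Lambda\|_2\le h_\ell,\qquad\mathbf 1^{\mathsf T}\Lambda\mathbf 1\ge\ell(h_\ell-1). \tag{19}
$$

Fix a causal policy. We may assume that both of its gaps are at most $10^{-6}$, since otherwise the claim is immediate. Below, we modify some commands and keep all the others as the same random variables. The modified process is still adapted, so by Appendix A its cost is at least $J_{\rm aff}^{\star2}$.

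*Step 1: the feedforward input is large.* Let $\zeta=(\mu_3(j))_{0\le j<\ell}$. All outputs before time $2\ell$ are pure measurement noise, so $\zeta$ has the same law under both plants. Put $d^2=\mathbb E\|\zeta-H\mathbf 1\|_2^2$. For $j<\ell$,

$$
\mathbb E\big[u_3(j)^2+y_3(4\ell+j)^2\big]=2\,\mathbb E(\zeta_j-H)^2+2H^2+3.
$$

Replacing $\zeta$ by $H\mathbf 1$ lowers the sum of these terms by $2d^2$. It raises $\mathbb E\|y_1\|_2^2$ by at most $2\epsilon dJ+\epsilon^2d^2\le d^2+2\epsilon^2J^2$, and it changes nothing else. Hence, by (18),

$$
d^2\le J^2-J_{\rm aff}^{\star2}+2\epsilon^2J^2\le H^2\ell/200.
$$

By Markov's inequality, the event $\Omega=\{\|\zeta-H\mathbf 1\|_2\le H\sqrt\ell/10\}$ has probability at least $1/2$. On $\Omega$, the choice of $\ell$ and (19) give

$$
\epsilon\|\zeta\|_2\le1.1,\qquad\|\Lambda\zeta\|_2\ge H\sqrt\ell\,(0.9h_\ell-1)\ge\tfrac12H\sqrt\ell\log\ell. \tag{20}
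$$

*Step 2: the two plants require different feedback actions.* Let $\nu=(\mu_2(2\ell+i))_{0\le i<\ell}$. The command $\nu_i$ enters only $u_2(2\ell+i)$ and $y_2(4\ell+i)$. Completing the square shows that the excess costs on the two plants are at least $2\,\mathbb E_\pm\|\nu-\nu^\pm\|_2^2$, where

$$
\nu_i^\pm=-\frac H2\sum_{j\ge0,\ 0<|i-j|<\ell}\frac{\mu_1(j)+\mathbb E_\pm[w_1(j)\mid\mathcal F_{2\ell+i}]}{i-j}.
$$

The commands $\mu_1(j)$ in this sum are chosen before time $2\ell$. Before time $3\ell$, the noise $w_1(j)$ enters $\eta$ only through

$$
\eta_1(2\ell+j)=w_1(j)\pm\epsilon w_3(j)+v_1(2\ell+j).
$$

These variables are independent of one another and of the other entries of $\eta$ in that period. The conditional mean above therefore vanishes for $j>i$. For $j<i$, it equals

$$
\frac{y_1(2\ell+j)-\mu_1(j)\mp\epsilon\zeta_j}{2+\epsilon^2}.
$$

As functions of the seed and the observed outputs, the two targets thus satisfy

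$$
\nu^+-\nu^-=\frac{x}{2+\epsilon^2}\,\Lambda\zeta. \tag{21}
$$

*Step 3: the policy cannot tell the plants apart.* Let $P_\pm$ be the laws of the seed and the outputs before time $3\ell$. Condition on the seed and the outputs before time $2\ell$. The remaining outputs are then Gaussian under both plants, with a common covariance. Their means differ by $2\epsilon\zeta$ in the first channel, which is independent of the others and has covariance $(2+\epsilon^2)I$.

On $\Omega$, the Mahalanobis distance between these means is less than $2$, by (20). The minimum of the two conditional densities therefore has integral at least $\Pr(|\mathcal N(0,1)|>1)>0.3$.

The vector $\nu$ is the same function of the observations under both plants. By (20) and (21), the two excess costs sum to at least

$$
\int\|\nu^+-\nu^-\|_2^2\,\min(dP_+,dP_-)\ \ge\ \frac12\cdot0.3\cdot\frac{x^2H^2\ell\log^2\ell}{36}.
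$$

By (18), one of the two gaps is $\gtrsim x^2\log^2\ell\gtrsim\varphi(\epsilon\bar\Gamma)$.

**Second statement.** Take $N=4$, $f=0$ and Markov parameters $(a,1,H)$. The estimate has $a=1$ and the plants have $a=1\pm\epsilon$. Then $\Gamma_{\rm lin}\le\bar\Gamma$, and the zero policy gives $J_{\rm lin}^{\star2}\lesssim H^2$.

Here $\eta_0=v_0$, $\eta_1=aw_0+v_1$ and $\eta_2=w_0+aw_1+v_2$, with subscripts now denoting time. The optimal policy ignores $\eta_0$ and has $\mu_0=\mu_3=0$. Its commands $\mu_1=Q_{11}\eta_1$ and $\mu_2=Q_{21}\eta_1+Q_{22}\eta_2$ minimize

$$
\mathbb E\big[\mu_1^2+\mu_2^2+(\eta_2+a\mu_1)^2+(Hw_0+w_1+\mu_1+a\mu_2)^2\big].
$$

The Hessian is positive definite and independent of $H$, and the linear term is affine in $H$. Thus $Q^\star_{ij}=Hb_{ij}(a)+c_{ij}(a)$, with smooth functions $b_{ij},c_{ij}$ that do not depend on $H$.

At $a=1$, we have $\mathbb E[w_0\mid\eta_1,\eta_2]=(2\eta_1+\eta_2)/5$. Minimizing first over $\mu_2$ and then over $\mu_1$ gives

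$$
\mu_2=-\tfrac12\big(\mu_1+\mathbb E[Hw_0+w_1\mid\eta_1,\eta_2]\big),\qquad\mu_1=-\tfrac{H+2}{10}\,\eta_1.
$$

Hence $b_{11}(1)=b_{22}(1)=-1/10$. For large $H$ and small $\epsilon$, both plants have $|Q^\star_{11}|,|Q^\star_{22}|\ge H/12$. Their values of $Q^\star_{21}$ differ by at most $c_1\epsilon H$, with $c_1$ absolute.

Suppose that some $K$ has $\mathcal E\le\epsilon H^2/500$ on both plants. By (3), every entry of $Q$ is then within $\epsilon H^2/500\le H/500$ of its optimal value. From $Q=K(I-GK)^{-1}$,

$$
Q_{11}=K_{11},\qquad Q_{22}=K_{22},\qquad Q_{21}=K_{21}+aK_{22}K_{11}.
$$

It follows that $|K_{11}|,|K_{22}|\ge H/13$, so the two values of $Q_{21}$ differ by at least $2\epsilon H^2/169$. They also differ by at most $c_1\epsilon H+\epsilon H^2/250$, which is a contradiction for large $H$. One of the gaps is therefore $\gtrsim\epsilon^2H^2$. ∎

### H. Proof of Proposition 2

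Consider the plant (10) with $H=1$, and let $\mathcal W=\{2\ell,\dots,3\ell-1\}$. We claim that the optimal command is

$$
\mu_2|_{\mathcal W}=-\tfrac14\Lambda\,\eta_1|_{\mathcal W},
$$

with all other entries equal to zero. We check (11).

- For $t<2\ell$, the observations are measurement noise. They are independent of $\widehat G^{\mathsf T}y+u$, which is centered.
- For the first input at $t\ge2\ell$, and the second input at $t\ge3\ell$, the relevant entry involves only $w(t)$ and future measurement noise.
- For the second input at $t=2\ell+i\in\mathcal W$, the conditional mean is $2\mu_2(t)+\frac12(\Lambda\eta_1|_{\mathcal W})_i=0$.

Thus $\widehat Q=\widehat\Phi_{uy}^\star$ has the single nonzero block $-\Lambda/4$, and (19) gives the bound on its norm.

Let the true plant have the additional term $-\epsilon u_2(t-1)$ in $y_1(t)$. On this plant, the same controller has $Q=\widehat Q(I-\Delta\widehat Q)^{-1}$. The corresponding block of $Q$ is

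$$
-\frac14\Lambda\sum_{n\ge0}\Big(\frac\epsilon4Z\Lambda\Big)^n,
$$

where $Z$ now denotes the $\ell\times\ell$ downshift matrix. All matrices in the sum are lower-triangular Toeplitz with nonnegative entries.

Let $j_0=\lceil e^{8/\epsilon}\rceil$, take $\ell\ge j_0+2$, and put $n=\lfloor(\ell-2)/j_0\rfloor$. The coefficients of $\frac\epsilon4Z\Lambda$ at lags up to $j_0$ sum to at least $\frac\epsilon4\log j_0\ge2$. The coefficients of its $n$-th power at lags up to $nj_0$ therefore sum to at least $2^n$.

Since $\Lambda\ge Z$ entrywise, the first column of the block has absolute sum at least $2^n/4$. Hence $J^2\ge4^n/(16\ell)$. On the other hand, $\|G\|_2\le6$ and the zero policy give $J^{\star2}\le380\ell$. The gap grows exponentially in $\ell$. ∎
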